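# One Cost Term or Exponentially Many: Sharp Approximation Bounds for Inverse Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The EBiEOT-GMM model of Persiianov et al. represents a conditional distribution by a log-sum-exp cost with $M$ terms and a Gaussian mixture potential. Its universal approximation theorem puts no bound on $M$, while its weather and face-translation experiments take $M=1$. We study how far $M$ can be reduced when the size of the potential is unrestricted.

We first consider targets close to $\mathcal N(x,\varepsilon G(x)^{-1})$ on a cube of fixed dimension, where the smooth precision field $G$ is not a Hessian. One cost term suffices as $\varepsilon\to0$: the optimal error is $\Theta(\varepsilon^{1/4})$ in total variation and $\Theta(\varepsilon^{1/3})$ in squared Hellinger distance. Likelihood maximization misses these models. Every near-optimal one-term fit has total variation error bounded away from zero, and exactly two terms are needed for the KL error to vanish.

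We then consider randomly rotated centered Gaussians in $\mathbb R^d$, whose covariance $\Sigma$ has bounded condition number and least eigenvalue $1$, of multiplicity proportional to $d$. Here there is a sharp threshold at $M=\sqrt{\det\Sigma}\,e^{o(d)}$. Below it every measurable potential fails, and above it a single Gaussian potential succeeds.

## 1 Introduction

A conditional distribution $\pi^*(\cdot|x)$ must often be learned from a few pairs $(x,y)$ and many unpaired samples. Persiianov et al. (2024) approach this through inverse entropic optimal transport (OT). They split the energy into a cost $c(x,y)$ and a potential $f(y)$, and maximize the likelihood.

Their tractable model, EBiEOT-GMM, has $M$ terms in the cost and $N$ Gaussian components in the potential. The two sizes play different roles. The cost terms carry the dependence of $y$ on $x$, which only pairs can reveal. The potential is shared by all $x$. One would therefore like to keep $M$ small and let the potential do the work.

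Their Theorem 3.3 states that, under regularity conditions, some $M$ and $N$ make the KL error arbitrarily small. It gives no bound on either. Their weather and face-translation experiments use $M=1$. This leaves a question: *if the potential may be as rich as we like, how many cost terms are needed?*

Our **main contributions** answer it in two regimes.

1. For smooth small-noise targets in fixed dimension, whose covariance is determined by their location, one term is asymptotically enough in total variation. When the precision field is not a Hessian, we find the optimal error up to constants (§3.1).
2. For those non-Hessian targets, the one-term KL error does not vanish. Near-maximizers of the population likelihood stay far from the truth, although the class contains models close to it. A second term makes the KL error vanish (§3.2).
3. For a family of randomly rotated Gaussians with a common mean, we find the exact exponential growth rate of the required $M$ in the dimension. No potential improves on a single Gaussian at this order (§3.3).

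All lower bounds hold for arbitrary measurable potentials and coefficient functions. All upper bounds hold within the EBiEOT-GMM class.

**Notations.** We write $p_x=\pi^*(\cdot|x)$ for the target density on $\mathbb R^d$, $q_x$ for a model density, and $\pi^*_x$ for the law of $x$. We use $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The errors of a model $q$ are
$$\mathrm{TV}(q)=\mathbb E_x\mathrm{TV}(p_x,q_x),\qquad H^2(q)=\mathbb E_xH^2(p_x,q_x),\qquad \mathrm{KL}(q)=\mathbb E_x\mathrm{KL}(p_x\|q_x).$$
A density and its measure share one symbol, and $t_+=\max(t,0)$.

## 2 Background

### 2.1 The Model

The cost of Persiianov et al. is $c(x,y)=-\varepsilon\log\sum_{m\le M}v_m(x)e^{\langle a_m(x),y\rangle/\varepsilon}$, and their conditional density is proportional to $e^{(f-c)/\varepsilon}$. Setting $\phi=e^{f/\varepsilon}$ and rescaling $a_m$ gives
$$q_x(y)=\frac{\phi(y)}{Z(x)}\sum_{m=1}^Mv_m(x)e^{\langle a_m(x),y\rangle}.\tag{1}$$
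The class does not depend on the model's $\varepsilon$, so from now on $\varepsilon$ denotes the noise level of the target. We consider two classes.

- $\mathcal Q_M$ contains all models (1) with measurable $\phi>0$, $v_m>0$ and $a_m$, and with $Z(x)<\infty$.
- $\mathcal G_M\subset\mathcal Q_M$ is the EBiEOT-GMM class. Here $\phi$ is an unnormalized Gaussian mixture with any finite number $N$ of components, and $a_m,v_m$ are ReLU networks.

The population loss of EBiEOT is $\mathrm{KL}(q)$ plus a constant.

### 2.2 The Hessian Obstruction

Model (1) is a mixture of $M$ *tilts*
$$\phi_a(y)=\phi(y)e^{\langle a,y\rangle-A(a)},\qquad A(a)=\log\int\phi(y)e^{\langle a,y\rangle}dy.$$
These form a natural exponential family. Its inverse covariance, as a function of its mean, is the Hessian of the convex conjugate of $A$ (Barndorff-Nielsen, 1978). The precision field $G$ of a one-term model therefore satisfies
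$$\partial_jG_{ik}=\partial_kG_{ij}\qquad\text{for all }i,j,k.\tag{2}$$
For $d\ge2$ this is a strong restriction. We will see that it survives approximation in KL, but not approximation in total variation.

## 3 How Many Cost Terms Are Needed

In §3.1 and §3.2 the dimension is fixed and the noise vanishes. In §3.3 the dimension grows. Complete proofs are in Appendix A.

### 3.1 One Term at Small Noise

**Assumption 3.1.** The source $\pi_x^*$ is supported on $\Omega=[0,1]^d$, with a density bounded above and below by positive constants. The target is $p_x(y)\propto e^{-E(x,y)/\varepsilon}$, where $E$ is measurable and, for some $\lambda,L>0$ and all $x\in\Omega$, $y\in\mathbb R^d$,
$$E(x,y)\ge\tfrac\lambda2|y-x|^2,\qquad \left|E(x,y)-\tfrac12(y-x)^\top G(x)(y-x)\right|\le L|y-x|^3.$$
The symmetric matrix field $G\succeq\lambda I$ is $C^2$ on $\mathbb R^d$ and is bounded, together with its first two derivatives.

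Such a target is the entropic OT plan between its own marginals for the cost $E$. If an energy is minimized at $y=T(x)$ with $T$ injective, one can use $T(x)$ as the source coordinate.

We call $G$ *non-Hessian* if (2) fails somewhere in $\Omega$. In §3.1–3.2, the constants $c,C,\varepsilon_0>0$ depend only on $d,\lambda,L,G$ and the bounds on the source density.

**Theorem 3.2 (Optimal one-term approximation).** *Let Assumption 3.1 hold with $G$ non-Hessian, and let $\mathcal C$ be $\mathcal G_1$ or $\mathcal Q_1$. For $\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{1/4}\le\inf_{q\in\mathcal C}\mathrm{TV}(q)\le C\varepsilon^{1/4},\qquad c\,\varepsilon^{1/3}\le\inf_{q\in\mathcal C}H^2(q)\le C\varepsilon^{1/3}.$$
*The upper bounds do not require $G$ to be non-Hessian.*

The construction takes $\phi=e^{-\psi/\varepsilon}$ with $\psi$ convex. The gradient of $\psi$ jumps across hyperplanes, which we call *cracks*, spaced about $h$ apart. Between the cracks, $\nabla^2\psi=G+O(h)$. A conditional distribution has width $\sqrt\varepsilon$, so it meets a crack with probability about $\sqrt\varepsilon/h$. The two errors are thus of order $h+\sqrt\varepsilon/h$ and $h^2+\sqrt\varepsilon/h$. The lower bound shows that no potential, however irregular, improves this trade-off.

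### 3.2 Likelihood Needs Exactly Two Terms

**Theorem 3.3 (Likelihood misses the accurate models).** *In the setting of Theorem 3.2, for $\varepsilon\le\varepsilon_0$:*

**(a)** $c\le\inf_{\mathcal C}\mathrm{KL}\le C$.

**(b)** *Every $q\in\mathcal C$ with $\mathrm{KL}(q)\le\inf_{\mathcal C}\mathrm{KL}+c$ has $\mathrm{TV}(q)\ge c$.*

**(c)** $\inf_{\mathcal G_2}\mathrm{KL}\le C\varepsilon^{1/3}$, *whether or not $G$ is non-Hessian.*

Total variation charges at most a constant for crossing a crack. Likelihood charges about $h/\sqrt\varepsilon$, which offsets the small probability $\sqrt\varepsilon/h$ of a crossing. A second cost term can cancel the nearest crack.

Part (b) concerns the population loss, so it describes the method with unlimited paired and unpaired data. The non-Hessian condition cannot be dropped: if $G$ is a Hessian on $\mathbb R^d$, then $\inf_{\mathcal G_1}\mathrm{KL}\le C\varepsilon$ (Appendix A.2).

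### 3.3 An Exponential Threshold in High Dimension

In Theorem 3.2 the potential stores a different covariance at each location. We now let many covariances share one location.

**Theorem 3.4 (Sharp threshold for every potential).** *Fix $\kappa>1$ and $\alpha,\gamma\in(0,1)$. Let $I\preceq\Sigma\preceq\kappa I$ be a $d\times d$ matrix whose eigenvalue $1$ has multiplicity at least $\alpha d$. Let $x$ be a Haar-distributed orthogonal matrix, and put*
$$p_x=\mathcal N(0,x\Sigma x^\top),\qquad M_*=\sqrt{\det\Sigma}.$$
*There are $c,d_0>0$, depending only on $\kappa,\alpha,\gamma$, such that for $d\ge d_0$:*

**(a)** *If $M\le e^{-\gamma d}M_*$, every $q\in\mathcal Q_M$ has $\mathrm{TV}(q)\ge1-e^{-cd}$.*

**(b)** *If $M\ge e^{\gamma d}M_*$, some $q\in\mathcal G_M$ with $N=1$, linear $a_m$ and constant $v_m$ has $\mathrm{KL}(q)\le e^{-cd}$.*

The statement is invariant under rescaling $y$, so small noise alone does not help.

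Part (b) is the classical soft covering argument, and the new content is (a). Any single $p_x$ is represented exactly with $M=1$ by taking $\phi=p_x$. The proof must therefore show that no $\phi$ serves a substantial fraction of the rotations. We show that the sufficiently diffuse tilts of any $\phi$ have only $e^{O(d\log d)}$ essentially different shapes, with no bound assumed on $|a|$. Each shape is useful for at most an $e^{-cd^{3/2}}$ fraction of the rotations.

## 4 Related Works

**Gaussian mixture potentials.** The closest result is the qualitative theorem of Persiianov et al. (2024). Their parameterization extends that of Korotin et al. (2024), who prove universal approximation for the quadratic cost. A rate for Gaussian-mixture marginals appears in arXiv:2612.19588. In these last two works the true cost already has one term, so the question of $M$ does not arise. We know of no earlier bound on $M$ that holds for every potential.

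**Mixture approximation.** Norets (2010) and Nguyen (2026) study KL approximation by Gaussian mixtures. Ma et al. (2024) find the optimal number of components for one-dimensional location mixtures. For a *fixed* standard Gaussian kernel, the threshold in Theorem 3.4 is an instance of channel resolvability (Wyner, 1975; Han and Verdú, 1993). Our converse also allows the best choice of the exponential family from which the components come.

**Small noise and exponential families.** Gaussian approximations of entropic plans at small $\varepsilon$ are used by Pal (2019). One-term kernels also describe martingale Schrödinger bridges (Nutz and Wiesel, 2024; Backhoff et al., 2026).

**Borrowed techniques.** That a small exceptional set can remove a curl obstruction is the idea of Alberti's (1991) Lusin-type theorem and of structured deformations (Del Piero and Owen, 1993). Our potential uses rank-one corrugations in the manner of Nash (1954). The lower bound in Theorem 3.2 reduces to a truncated energy of the type of Blake and Zisserman (1987), and then sums around a loop, as in a Burgers circuit. Our count of tilts is inspired by Macbeath-region arguments (Bárány and Larman, 1988).

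## 5 Illustrations

**A varying noise level.** Let $d\ge2$ and $p_x=\mathcal N(x,\varepsilon I/w(x))$, where $G=wI$ satisfies Assumption 3.1. For $j\ne k$ we have $\partial_jG_{kk}-\partial_kG_{kj}=\partial_jw$. Theorems 3.2 and 3.3 therefore apply whenever $w$ is non-constant on $\Omega$. Even isotropic heteroscedastic noise defeats one-term likelihood fitting at small $\varepsilon$.

**A varying noise orientation.** Give $y$ standard deviation $2$ on a uniformly random subspace of dimension $d/2$, and standard deviation $1$ on its complement. Theorem 3.4 puts the threshold at $M=2^{d/2+o(d)}$. A single Gaussian with an input-dependent covariance represents the same target exactly.

## 6 Discussion

**Contributions & Potential impact.** For the targets of Assumption 3.1, the unspecified $M$ of the universal approximation theorem can be replaced, as $\varepsilon\to0$, by $1$ in total variation and by $2$ in KL. For general Gaussian conditionals it must be exponential in $d$. Replacing the Gaussian mixture potential by a neural network does not avoid either lower bound. To avoid the exponential one, the form of the cost must change.

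**Limitations & Future Work.** Our results concern approximation and population likelihood. They do not address sampling error or particular datasets. In §3.1–3.2 the constants depend on $d$, and we do not bound $N$ or the network sizes. We do not claim that the two-term rate in Theorem 3.3(c) is optimal. The optimal small-noise rates for fixed $M\ge2$ remain open.

## Appendix A: Proofs

### A.1 Preliminaries

In A.1–A.4, Assumption 3.1 holds and $\sigma=\sqrt\varepsilon$ is small. Constants may change from line to line.

We use the coordinate $y=x+\sigma z$, which preserves all three divergences. In this coordinate $p_x\propto e^{-W_x(z)}$, where
$$W_x(z)\ge\tfrac\lambda2|z|^2,\qquad \left|W_x(z)-\tfrac12z^\top G(x)z\right|\le L\sigma|z|^3.\tag{3}$$
Hence $c\le\int e^{-W_x}dz\le C$, and the density of $z$ is at least $c$ on $\{|z|\le2\}$.

For $s\in\{1,2\}$ put $D_s(p,q)=\int|p^{1/s}-q^{1/s}|^s$. Thus $D_1=2\,\mathrm{TV}$ and $D_2=H^2$. We write $D_s(q)$ for the average over $x$.

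Call a model *tame* if $\phi$ is continuous and, for some $\Lambda\ge1$,
$$\Lambda^{-1}e^{-\Lambda|y|^2}\le\phi(y)\le\Lambda e^{-|y|^2/\Lambda},\qquad |a_m|,\ |\log v_m|\le\Lambda\ \text{ on }\Omega.$$
The constant $\Lambda$ may depend on $\varepsilon$. Every member of $\mathcal G_M$ is tame.

**Lemma A.1.** *For every tame $q\in\mathcal Q_M$ there are $q^n\in\mathcal G_M$ whose errors $\mathrm{TV}$, $H^2$ and $\mathrm{KL}$ converge to those of $q$.*

*Proof.* Put $\phi^0(y)=\Lambda^{-1}e^{-\Lambda|y|^2}$ and define the finite Gaussian mixtures
$$\phi^n(y)=\phi^0(y)+\sum_{b\in n^{-2}\mathbb Z^d,\ |b|\le n}n^{-2d}(\phi-\phi^0)(b)\,\mathcal N(y\,|\,b,n^{-2}I).$$
The mesh $n^{-2}$ is negligible compared with the bandwidth $n^{-1}$, so $\phi^n\to\phi$ pointwise. Using $|b|^2\ge|y|^2/2-|y-b|^2$ gives $\phi^0\le\phi^n\le\Lambda'e^{-|y|^2/(2\Lambda)}$ for all large $n$.

Choose ReLU networks converging to $a_m$ and $v_m$ almost everywhere on $\Omega$. Clip them so that the slopes and log-weights stay uniformly bounded. Then, for almost every $x$, we have $q^n_x\to q_x$ pointwise and $|\log q_x^n(y)|\le\Lambda''(1+|y|^2)$. Scheffé's lemma and dominated convergence finish the proof. ∎

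### A.2 Upper Bounds at Small Noise

**The potential.** Let $\Xi=\{e_i\}\cup\{e_i+e_j:i<j\}$. The matrices $\xi\xi^\top$, $\xi\in\Xi$, form a basis of the symmetric matrices. Write $G=\sum_\xi g_\xi\,\xi\xi^\top$, and put
$$K=1+\max_\xi\sup|g_\xi|,\qquad \rho_\xi=K-g_\xi\ge1.$$
Let $\omega$ be the $1$-periodic function equal to $t(1-t)/2$ on $[0,1]$. For $\sigma\le h\le h_0$, where $h_0\le1$ is a small constant, define
$$\psi(y)=\sum_{\xi\in\Xi}\left[\frac K2\langle\xi,y\rangle^2+h^2\rho_\xi(y)\,\omega\!\left(\frac{\langle\xi,y\rangle}h\right)\right],\qquad\phi=e^{-\psi/\sigma^2}.$$

The cracks are the hyperplanes $\Gamma=\{\langle\xi,y\rangle=kh\}$, with $\xi\in\Xi$ and $k\in\mathbb Z$. Off the integers $\omega''=-1$, so off the cracks
$$\nabla^2\psi=G+O(h)\succeq\tfrac\lambda2I.$$
At each integer, $\omega'$ jumps up by $1$.

Fix $x\in\Omega$ on no crack; the remaining $x$ form a null set. Put $a(x)=\nabla\psi(x)/\sigma^2$. Let $\ell_\Gamma(y)=\pm(\langle\xi,y\rangle-kh)$, with the sign chosen so that $\ell_\Gamma(x)<0$. Taylor's formula along $[x,y]$, including the jumps of the derivative, gives
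$$\frac{\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle}{\sigma^2}=W_x(z)+R(z)+\sum_\Gamma J_\Gamma(z),\tag{4}$$
where
$$W_x+R=\int_0^1(1-t)\,z^\top\nabla^2\psi(x+t\sigma z)\,z\,dt,\qquad J_\Gamma=\frac h{\sigma^2}\rho_\xi(y_\Gamma)\,\ell_\Gamma(y)_+.$$
Here $\nabla^2\psi$ is the pointwise Hessian and $y_\Gamma$ is the point where $[x,y]$ meets $\Gamma$. If there is no such point, $J_\Gamma=0$. By (3) and $\sigma\le h$,
$$W_x+R\ge\tfrac\lambda4|z|^2,\qquad|R|\le Ch(1+|z|)^3,\qquad0\le J_\Gamma\le C\frac h\sigma|z|.\tag{5}$$

Let $\delta_1(x)\le\delta_2(x)$ be the distances from $x$ to its two nearest cracks. Then
$$\mathbb P_x(\delta_j\le t)\le C(t/h)^j\qquad(j=1,2,\ t>0).\tag{6}$$
Indeed, each $\langle\xi,x\rangle$ has a bounded density with bounded support, and so does each pair $(\langle\xi,x\rangle,\langle\xi',x\rangle)$ with $\xi\ne\xi'$. Two parallel cracks can both be within distance $t$ only if $t\ge ch$, and then (6) is trivial.

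**Proof of the upper bounds in Theorem 3.2.** Take the tame model $q_x\propto\phi(y)e^{\langle a(x),y\rangle}$. It is proportional to $e^{-V}$, where $V$ is the right side of (4). By (3) and (5),
$$|e^{-W_x/s}-e^{-V/s}|^s\le e^{-\lambda|z|^2/4}\min(1,|V-W_x|)^s\le e^{-\lambda|z|^2/4}\left(|R|^s+\mathbf 1\{\delta_1\le\sigma|z|\}\right).$$
Normalizing the two functions in $L^s$ multiplies their distance by at most $2/\|e^{-W_x/s}\|_{L^s}\le C$. Integrating in $z$ and $x$ and using (6), we get
$$D_s(q)\le C(h^s+\sigma/h).$$
The choice $h=\sigma^{1/(s+1)}$ gives $D_s(q)\le C\sigma^{s/(s+1)}$. This is $C\varepsilon^{1/4}$ for $s=1$ and $C\varepsilon^{1/3}$ for $s=2$. Lemma A.1 transfers the bounds to $\mathcal G_1$. ∎

**Proof of Theorem 3.3(c).** Let $\Gamma_1$ be the crack nearest to $x$, with normal $\xi\in\Xi$. Define the affine function $\ell=\sigma^{-2}h\rho_\xi(x)\ell_{\Gamma_1}$ and the tame two-term model
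$$q_x(y)\propto\phi(y)e^{\langle a(x),y\rangle}\left(1+e^{\ell(y)}\right).$$
Since $1+e^\ell=e^{\ell_+}(1+e^{-|\ell|})$, equation (4) gives $q_x\propto p_xe^{-r}$, where
$$r=r_1+r_2-\log(1+e^{-|\ell|}),\qquad r_1=R+J_{\Gamma_1}-\ell_+,\qquad r_2=\sum_{\Gamma\ne\Gamma_1}J_\Gamma\ge0.$$
Because $\rho_\xi$ is Lipschitz, $|J_{\Gamma_1}-\ell_+|\le Ch|z|^2$. Thus $|r_1|\le Ch(1+|z|)^3$, and $W_x+r_1\ge\lambda|z|^2/8$ if $h_0$ is small enough.

Using $\log t\le t-1$,
$$\mathrm{KL}(p_x\|q_x)=\mathbb E_{p_x}r+\log\mathbb E_{p_x}e^{-r}\le\mathbb E_{p_x}\left[(e^{-r_1}-1+r_1)+e^{-r_1-|\ell|}+r_2\right].$$
We bound the three terms in turn.

- The first is at most $\frac12r_1^2\max(1,e^{-r_1})$, so it contributes at most $Ch^2$.
- The second contributes at most $C\int e^{-\lambda|z|^2/8-|\ell|}dz\le C\sigma/h$, because $|\nabla_z\ell|\ge h/\sigma$.
- The segment $[x,y]$ meets at most $C(1+|z|)$ cracks, so $r_2\le C(h/\sigma)(1+|z|)^2\mathbf 1\{\delta_2\le\sigma|z|\}$. By (3) and (6), its average over $z$ and $x$ is at most $C(h/\sigma)(\sigma/h)^2$.

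Hence $\mathrm{KL}(q)\le C(h^2+\sigma/h)$. Take $h=\sigma^{1/3}$ and apply Lemma A.1. ∎

If $G=\nabla^2\psi$ on $\mathbb R^d$, use this $\psi$ with one term. Then $r=R=O(\sigma|z|^3)$ and only the first of the three terms remains. This gives the bound $\mathrm{KL}\le C\varepsilon$ stated in §3.2.

### A.3 Lower Bounds in Theorem 3.2

Since $G$ is non-Hessian, there are indices $i,j,k$, a number $\tau>0$ and a closed ball $U$ in the interior of $\Omega$ such that
$$\partial_jG_{ik}-\partial_kG_{ij}\ge\tau\quad\text{on a neighborhood of }U.\tag{7}$$
Let $q\in\mathcal Q_1$ have slope $a(x)$. Put $r_x=\log(q_x/p_x)$ and $\Delta(x)=D_s(p_x,q_x)$.

**Step 1: neighboring slopes.** Since $|e^{t/s}-1|\ge c\min(1,|t|)$,
$$\int_{|z|\le2}\min(1,|r_x(x+\sigma z)|)^sdz\le C\Delta(x).\tag{8}$$
Let $x$ and $x'=x+\sigma u$ lie in $\Omega$, with $|u|=1$. The potential cancels in $r_{x'}-r_x$. For $|z|\le1$, (3) therefore gives
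$$\begin{aligned}(r_{x'}-r_x)(x+\sigma z)&=\text{const}+\sigma\langle a(x')-a(x),z\rangle+W_{x'}(z-u)-W_x(z)\\&=\text{const}+\langle\eta,z\rangle+O(\sigma),\end{aligned}$$
where
$$\eta=\eta(x,x')=\sigma\big(a(x')-a(x)\big)-G(x)u.$$
An affine function with gradient $\eta$ has absolute value at least $|\eta|/2$ outside a slab of width $1$. Such a slab misses a fixed fraction of the unit ball. Applying (8) at $x$ and $x'$, we obtain
$$\min(1,|\eta(x,x')|)^s\le C\big(\Delta(x)+\Delta(x')+\sigma^s\big).\tag{9}$$

**Step 2: a loop.** Put $n=\lceil\sigma^{-s/(s+1)}\rceil$ and $h=n\sigma$. For $x_0\in U$, let $x_0,x_1,\dots,x_{4n}=x_0$ go around the square with sides $he_j$ and $he_k$, in steps of length $\sigma$. For small $\sigma$, the square lies in $\Omega$ and (7) holds on it.

Write $\eta_l=\eta(x_l,x_{l+1})$. The slopes telescope, so
$$\sigma\sum_l\eta_l=-\sum_lG(x_l)(x_{l+1}-x_l)=-\oint G\,dx+O(h\sigma).$$
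By Green's theorem and (7), the $i$-th coordinate of the integral has absolute value at least $\tau h^2$. Since $\sigma/h\to0$, we get $\frac1{4n}\sum_l|\eta_l|\ge\tau h/8$ for small $\sigma$.

Either some $|\eta_l|\ge1$, or no term is truncated and Jensen's inequality applies. In both cases
$$\frac1{4n}\sum_l\min(1,|\eta_l|)^s\ge\min\left\{\frac1{4n},\Big(\frac{\tau h}8\Big)^s\right\}\ge c\,\sigma^{s/(s+1)}.$$

**Step 3: averaging.** Insert (9) and integrate over $x_0\in U$. Each $x_l$ is a fixed translate of $x_0$, and the source density is bounded below. Hence
$$c\,\sigma^{s/(s+1)}\le C\big(D_s(q)+\sigma^s\big).$$
The term $\sigma^s$ is negligible, which proves both lower bounds. ∎

### A.4 Proof of Theorem 3.3(a) and (b)

**Part (a).** The model $q^0_x=\mathcal N(x,\sigma^2I)$ lies in $\mathcal G_1$. By (3), $w=\log(q^0_x/p_x)$ satisfies $|w|\le C(1+|z|)^3$. Thus $\mathrm{KL}(q^0)\le C$.

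For the lower bound, take $q\in\mathcal Q_1$ with finite KL error and define $r_x$ as in A.3. The function $\Phi(t)=e^{-|t|}-1+|t|$ is even and convex, and $\Phi(t)\le e^t-1-t$. Also,
$$\mathrm{KL}(p_x\|q_x)=\mathbb E_{p_x}[e^{r_x}-1-r_x].$$
Let $\bar r$ be the average of $|r_x(x+\sigma z)|$ over $\Omega\times\{|z|\le1\}$. Jensen's inequality gives $\Phi(\bar r)\le C\,\mathrm{KL}(q)$. It remains to show that $\bar r\ge c$.

Since $\bar r<\infty$, the function $\log\phi$ is integrable on the ball of radius $\sigma$ around almost every $x\in\Omega$. It is therefore integrable on the $\sigma/2$-neighborhood of $\Omega$. Fix a smooth probability density $\chi$ supported in $\{|z|\le1/4\}$, and define the smooth function
$$\Psi(x)=\sigma^2\int\log\phi(x+\sigma z)\,\chi(z)\,dz.$$
Up to an affine function of $z$, $r_x(x+\sigma z)$ equals $\log\phi(x+\sigma z)+W_x(z)$. Integration against $\nabla^2\chi$ removes affine functions, so
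$$\int r_x(x+\sigma z)\nabla^2\chi(z)\,dz=\nabla^2\Psi(x)+G(x)+O(\sigma).$$
Consequently, $\|\nabla^2\Psi+G\|_{L^1(\Omega)}\le C(\bar r+\sigma)$.

Fix a smooth probability density $\zeta$ supported in $U$. On matrix fields, the functional
$$F\mapsto\int(F_{ij}\partial_k\zeta-F_{ik}\partial_j\zeta)$$
is bounded in the $L^1$ norm and vanishes on Hessians. By (7), it is at least $\tau$ at $G$. So $\tau\le C(\bar r+\sigma)$, which gives $\bar r\ge c$ for small $\sigma$.

**Part (b).** Let $k_*=\inf_{\mathcal C}\mathrm{KL}$, and take $q\in\mathcal C$ with finite KL error. For $0<t\le1/2$, put
$$q^t_x=\frac{q_x^{1-t}(q_x^0)^t}{I_x},\qquad I_x=\int q_x^{1-t}(q_x^0)^t.$$
This is a one-term model, and it is tame if $q$ is. So $\mathrm{KL}(q^t)\ge k_*$ for either class, by Lemma A.1. Moreover,
$$\mathrm{KL}(p_x\|q^t_x)=(1-t)\mathrm{KL}(p_x\|q_x)-t\,\mathbb E_{p_x}w+\log I_x.$$
From $q_x^{1-t}\le p_x^{1-t}+(q_x-p_x)_+^{1-t}$ and Hölder's inequality,
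$$I_x\le\mathbb E_{p_x}e^{tw}+\mathrm{TV}(p_x,q_x)^{1/2}.$$
We also have
$$\mathbb E_{p_x}[e^{tw}-1-tw]\le\frac{t^2}2\int w^2(p_x+q^0_x)\le Ct^2.$$
Use $\log I_x\le I_x-1$ and average over $x$. This gives $k_*\le(1-t)\mathrm{KL}(q)+Ct^2+\sqrt{\mathrm{TV}(q)}$, and hence
$$tk_*-Ct^2\le\mathrm{KL}(q)-k_*+\sqrt{\mathrm{TV}(q)}.$$
By (a), a small constant $t$ makes the left side at least a positive constant. This proves (b). ∎

### A.5 Proof of Theorem 3.4

In this section, constants depend only on $\kappa,\alpha,\gamma$, and $d$ is large. Besides chi-square tail bounds, we use four standard facts.

- **Concentration.** A $2$-Lipschitz function on the unit sphere of $\mathbb R^j$ deviates from its mean by more than $t$ with probability at most $2e^{-cjt^2}$.
- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors $u_i$ with $\|\sum_ib_iu_i\|\ge\max_i|b_i|$.
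- **Packing.** A $\frac12$-separated subset of a ball of radius $R$ in a $j$-dimensional normed space has at most $(1+4R)^j$ points.
- **Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). For a probability measure on $\mathbb R^d$ and $0<\eta<1/2$, some set of $O(d^2\eta^{-1}\log(1/\eta))$ points meets every ellipsoid of measure at least $\eta$. This uses that ellipsoids have VC dimension $O(d^2)$.

Let $\Pi$ be the projection onto $\ker(\Sigma-I)$, and let $k\ge\alpha d$ be its rank. Put
$$V_0=(2\pi e)^{d/2},\qquad\beta=e^{-\gamma d/2}/V_0,\qquad B=\{|y|^2\le2\kappa d\},$$
$$T_x=\{y\in B:\ |\Pi x^\top y|^2\le(1+\gamma/8)k\}.$$
A ball of radius $r$ in $\mathbb R^j$ has volume at most $(2\pi er^2/j)^{j/2}$.

**Lemma A.2 (A diffuse measure fits few rotations).** *Let $\mu$ be a measure on $B$ with mass at most $1$ and density at most $e\beta$. Put $n=\lfloor\sqrt d\rfloor$. Then $\mathbb E_x[\mu(T_x)^n]\le e^{-c_1dn}$ for a constant $c_1\in(0,1)$.*

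*Proof.* The moment equals $\int\mathbb P(y_1,\dots,y_n\in T_x)\,d\mu^{\otimes n}$. It suffices to show, for $0\le i<n$ and all $y_1,\dots,y_i$, that
$$\int\mathbb P(y_1,\dots,y_i,y\in T_x)\,\mu(dy)\le e^{-c_1d}\,\mathbb P(y_1,\dots,y_i\in T_x).\tag{10}$$
Fix an $n$-dimensional subspace $F$ containing $y_1,\dots,y_i$. The tube $\{y\in B:\operatorname{dist}(y,F)^2\le(1+\gamma/2)d\}$ has volume at most
$$V_0\left(\frac{2\kappa d}n\right)^{n/2}\left(\frac{(1+\gamma/2)d}{d-n}\right)^{(d-n)/2}\le V_0e^{\gamma d/4+o(d)}.$$
Its $\mu$-mass is therefore at most $e^{-\gamma d/4+o(d)}$.

Now let $y\in B$ lie outside the tube. Condition on the restriction of $x^\top$ to $F$, which determines whether $y_1,\dots,y_i\in T_x$. The component of $x^\top y$ orthogonal to $x^\top F$ is $\operatorname{dist}(y,F)\,u$, with $u$ uniform on the unit sphere of $(x^\top F)^\perp$.

Let $\Pi'$ project onto $\operatorname{range}(\Pi)\cap(x^\top F)^\perp$. Its rank is at least $k-n$, and
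$$|\Pi x^\top y|^2\ge|\Pi'x^\top y|^2\ge(1+\gamma/2)\,d\,|\Pi'u|^2.$$
So $y\in T_x$ forces $|\Pi'u|^2\le(1-\gamma/4)k/d$. The conditional mean of $|\Pi'u|^2$ is at least $(k-n)/d$. By concentration, the conditional probability is at most $e^{-cd}$. Together with the tube bound, this proves (10). ∎

Fix any measurable $\phi>0$, and put $\delta=e^{-c_1d/2}$. Call a pair $(a,\nu)$ *admissible* if the tilt $\phi_a$ exists and $\nu$ is a probability density on $B$ with
$$\nu\le\min(\phi_a,\beta)/\delta.$$

**Lemma A.3 (There are few diffuse tilts).** *There is a set $\mathcal A$ of at most $e^{Cd\log d}$ slopes such that every admissible $(a,\nu)$ has some $\tilde a\in\mathcal A$ with $\mathbb E_\nu|\log(\phi_{\tilde a}/\phi_a)|\le1/2$.*

*Proof.* **Step 1: an ellipsoid for each pair.** Let $\bar y$ be the mean of $\nu$. Choose an Auerbach basis $u_1,\dots,u_d$ for the norm $u\mapsto\mathbb E_\nu|\langle u,y-\bar y\rangle|$, and put
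$$\mathcal E_r=\Big\{z:\sum_i\langle u_i,z-\bar y\rangle^2\le r^2\Big\},\qquad\mathcal E(\nu)=\mathcal E_{1/(4\sqrt d)}.$$
For an affine function $g$, each coordinate of $\nabla g$ in this basis has absolute value at most $\mathbb E_\nu|g-\mathbb E_\nu g|\le2\mathbb E_\nu|g|$. On $\mathcal E(\nu)$ we have $\sum_i|\langle u_i,z-\bar y\rangle|\le1/4$. Therefore
$$|g(z)-\mathbb E_\nu g|\le\tfrac12\mathbb E_\nu|g|\qquad\text{for all affine }g\text{ and all }z\in\mathcal E(\nu).\tag{11}$$
Taking $g$ linear shows that $\mathcal E(\nu)\subset2B$.

Since $\mathbb E_\nu\sum_i|\langle u_i,y-\bar y\rangle|=d$, Markov's inequality gives $\nu(\mathcal E_{2d})\ge1/2$. As $\nu\le\beta/\delta$, it follows that
$$\operatorname{vol}\mathcal E(\nu)\ge(8d^{3/2})^{-d}\frac\delta{2\beta}\ge e^{-Cd\log d}\operatorname{vol}(2B).$$
Apply the net theorem to the uniform measure on $2B$. It gives a set of at most $e^{Cd\log d}$ points that meets every $\mathcal E(\nu)$.

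**Step 2: pairs sharing a point.** Fix one such point $z$. Let $\mathcal P_z$ be the set of admissible pairs with $z\in\mathcal E(\nu)$, and suppose it is nonempty.

For $(a,\nu),(a',\nu')\in\mathcal P_z$, the function $g=\log(\phi_{a'}/\phi_a)$ is affine, and $\mathbb E_\nu e^g\le1/\delta$. By Jensen's inequality, $\mathbb E_\nu g_+\le\log(1+1/\delta)\le2d$. Then (11) gives
$$g(z)\le2\mathbb E_\nu g_+-\tfrac12\mathbb E_\nu|g|\le4d-\tfrac12\mathbb E_\nu|g|.$$
Exchanging the two pairs gives $-g(z)\le4d$. Adding the two inequalities, we find $\mathbb E_\nu|g|\le16d$.

Equip the $(d+1)$-dimensional space of affine functions with the norm
$$\|g\|_z=\sup_{(a,\nu)\in\mathcal P_z}\mathbb E_\nu|g|.$$
For any three pairs in $\mathcal P_z$, the triangle inequality through $\phi_a$ gives $\mathbb E_\nu|\log(\phi_{a'}/\phi_{a''})|\le32d$. So the affine functions $\log(\phi_a/\phi)$ arising from $\mathcal P_z$ form a set of diameter at most $32d$ in this norm.

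A maximal $\frac12$-separated subset has at most $(1+128d)^{d+1}$ elements and approximates every member within $1/2$. Let $\mathcal A$ collect the corresponding slopes over all $z$. ∎

**Proof of (a).** Call $x$ *exceptional* if some tilt satisfies
$$\phi_a\big(T_x\cap\{\phi_a\le\beta\}\big)\ge\delta.$$
In that case, let $\nu$ be the normalized restriction of $\phi_a$ to this set. The pair $(a,\nu)$ is admissible. By Lemma A.3 and Markov's inequality, some $\tilde a\in\mathcal A$ satisfies $e^{-1}\le\phi_{\tilde a}/\phi_a\le e$ on a set of $\nu$-mass at least $1/2$.

Let $\mu_{\tilde a}$ be the restriction of $\phi_{\tilde a}$ to $B\cap\{\phi_{\tilde a}\le e\beta\}$. Then $\mu_{\tilde a}(T_x)\ge\delta/(2e)$. The family $\{\mu_{\tilde a}:\tilde a\in\mathcal A\}$ does not depend on $x$. By Lemma A.2 and a union bound, the exceptional $x$ lie in a set of probability at most
$$e^{Cd\log d}\left(2e\cdot e^{-c_1d/2}\right)^{\lfloor\sqrt d\rfloor}\le e^{-cd^{3/2}}.$$

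Let $x$ be non-exceptional, and put $S_x=\bigcup_m\{\phi_{a_m(x)}>\beta\}$. Since $q_x$ is a convex combination of the tilts $\phi_{a_m(x)}$,
$$q_x(T_x\setminus S_x)\le\delta.$$
Each tilt integrates to one, so
$$\operatorname{vol}(S_x)\le M/\beta\le e^{-\gamma d/2}V_0M_*.$$
Under $p_x$, we have $p_x(y)=e^{(d-Q)/2}/(V_0M_*)$ with $Q\sim\chi^2_d$. Chi-square tails show that, except with probability $e^{-cd}$, both $y\in T_x$ and $p_x(y)\le e^{\gamma d/4}/(V_0M_*)$. Hence
$$p_x(T_x\setminus S_x)\ge1-e^{-cd}-e^{-\gamma d/4}.$$
Comparing the two masses of $T_x\setminus S_x$ and averaging over $x$ proves (a). ∎

**Proof of (b).** This is the soft covering argument of Wyner and of Han and Verdú. Take $\phi=\mathcal N(0,I)$, $a_m(x)=xb_m$ and $v_m=e^{-|b_m|^2/2}$. Then
$$q_x=\frac1M\sum_m\mathcal N(xb_m,I).$$
The error does not depend on $x$, so set $x=I$ and drop the subscript.

Draw the $b_m$ independently from $\mathcal N(0,\Sigma-I)$, and put $\varrho(b,y)=\mathcal N(y|b,I)/p(y)$. For each $y$, the ratio $q(y)/p(y)$ is an average of $M$ independent copies of $\varrho(b,y)$, which has mean one.

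When $y\sim\mathcal N(b,I)$,
$$\log\varrho=\log M_*+\tfrac12\left(y^\top\Sigma^{-1}y-|y-b|^2\right),$$
and both quadratic forms have law $\chi_d^2$. So $\varrho$ exceeds $\Lambda=M_*e^{\gamma d/2}$ with probability at most $e^{-cd}$. Split $\varrho$ at $\Lambda$. For fixed $y$, the lower part has variance at most $\Lambda$. Therefore
$$\mathbb E\int|q-p|\le\sqrt{\Lambda/M}+2e^{-cd}\le e^{-c'd}.$$

To pass to KL, let $w=(\log(p/q))_+$, and draw $y\sim p$ independently of the $b_m$. Jensen's inequality and $p\le(2\pi)^{-d/2}$ give $w\le\frac1{2M}\sum_m|y-b_m|^2$. Thus $\mathbb E(1+w)^2\le Cd^2$.

We also have $w\le(1+w)(1-e^{-w})$ and $\mathbb E_p(1-e^{-w})=\mathrm{TV}(p,q)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{KL}(p\|q)\le\mathbb Ew\le Cd\sqrt{\mathbb E\,\mathrm{TV}(p,q)}\le e^{-c''d}.$$
Some realization of $b_1,\dots,b_M$ attains this bound. ∎
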